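# The Memory Cost of Forward Push: Time–Space Tradeoffs for Graph Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable graph neural networks often precompute rows of a propagation matrix $\Pi=\sum_{n=0}^N w_nP^n$. For fixed $N$, the GFPush algorithm of GRAND+ computes a row to accuracy $\varepsilon$ with $O(1/\varepsilon)$ time and memory. We show that this memory cannot be substantially reduced without losing speed.

Consider undirected graphs with unsorted adjacency lists, write-only output, and fixed weights with positive mass on orders $n\ge2$. Every randomized algorithm with $S$ bits of memory, where $\log(1/\varepsilon)\le S\ll1/\varepsilon$, needs time $\widetilde\Omega(\varepsilon^{-3/2}S^{-1/2})$. Keeping time $O(1/\varepsilon)$ requires $\Omega(1/\varepsilon)$ bits. Both statements hold for the $L_1$ guarantee of GFPush and for degree-normalized error.

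For degree-normalized error, we give an algorithm with $\widetilde O(R)$ words and time $\widetilde O(\varepsilon^{-1}(\varepsilon R)^{-1+1/N})$, for $R\le1/\varepsilon$. Up to logarithmic factors, it is optimal for $N=2$. Among algorithms that only follow edges and compare nodes for equality, it is optimal for every fixed $N\ge2$ with $w_N>0$. For that class and $\Pi=P^2$, the same tradeoff holds even for finding the two largest entries of a row.

## 1 Introduction

Many graph neural networks scale to large graphs by separating feature propagation from training. GRAND+, due to Feng et al. [11], is a representative example. It approximates the required rows of a mixed-order random walk matrix by Generalized Forward Push (GFPush), keeps the $k$ largest entries of each row, and trains on the result. Theorem 1 of [11] bounds both the time and the memory of GFPush by $O(N/r_{max})$, where $r_{max}$ is the push threshold.

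However, the memory bound looks wasteful. The configurations selected in [11] have $1/r_{max}\ge10^5$ and $k\le64$, and each parallel worker needs its own workspace. A worker only has to pass the entries, one at a time, to a heap of size $k$. Since the graph is undirected, it can also explore backward from a node instead of storing the mass that reached it. One might therefore hope to keep the speed of GFPush with far less memory. Query lower bounds cannot rule this out, because $O(1/\varepsilon)$ queries suffice when memory is free.

We rule it out and quantify the cost. Write $\lambda=1/(\varepsilon\cdot\text{memory})$ for the factor by which memory is reduced.

- *A general lower bound.* With unsorted lists and write-only output, any algorithm slows down by about $\sqrt\lambda$, provided the weights have constant mass on orders $n\ge2$. With constant mass on orders $n\ge4$, this remains true for sorted lists with adjacency tests.
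- *A low-memory algorithm.* For fixed $N$ and degree-normalized error, a slowdown of $\widetilde O(\lambda^{1-1/N})$ suffices.
- *A matching bound for pointer algorithms.* If nodes can only be reached along edges and compared for equality, the exponent $1-1/N$ is optimal whenever $w_N>0$. For $P^2$, this extends to top-$k$ sparsification.

For degree-normalized error and unsorted lists, these results determine the tradeoff for $P^2$ up to logarithmic factors. This is the matrix that the single-order variant of GRAND+ uses on all seven datasets of [11]. For unrestricted algorithms and $N\ge3$, a gap remains between the exponents $1/2$ and $1-1/N$.

## 2 Graph Propagation with Bounded Memory

### 2.1 Problem

Let $G=(V,E)$ be a simple undirected graph, and add a self-loop at every node. Let $\mathcal N_v$ be the resulting neighborhood of $v$, let $d_v=|\mathcal N_v|$, and put $\mathrm{vol}=\sum_vd_v=2|E|+|V|$. The matrix $P$ moves from $v$ to a uniform element of $\mathcal N_v$. Given a source $s$ and weights $w_n\ge0$ summing to one, we want the row

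$$\pi(v)=\sum_{n=0}^Nw_nP^n(s,v).$$

An algorithm *probes* the graph by asking for a degree or for the $i$-th neighbor of a node. Lists are in arbitrary order unless stated otherwise. It *emits* pairs $(v,y)$ to a stream that it cannot read. We consider two guarantees.

- **(L)** No node is emitted twice, and the resulting sparse vector $\hat\pi$ satisfies $\|\hat\pi-\pi\|_1\le\varepsilon\cdot\mathrm{vol}$.
- **(D)** Every emitted pair satisfies $|y-\pi(v)|\le\varepsilon d_v$, and every node with $\pi(v)>\varepsilon d_v$ is emitted. Repetitions are allowed.

Guarantee (L) is the one proved in [11], with $r_{max}=\varepsilon/N$. Guarantee (D) is the usual degree-normalized one. Algorithms may be randomized, and must succeed with probability at least $2/3$ on every graph within $T$ *steps*. A step is a probe or an emission. Other computation is free.

**General algorithms.** An algorithm has *$S$ bits of memory* if, once its random choices are fixed, each step is determined by the step number and an $S$-bit state. The next state is determined by these and the answer. It may probe any node and process node names in any way.

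**Pointer algorithms.** A pointer algorithm has $R$ node registers, initially holding $s$, and unlimited other memory. It never sees node names. For free, it can copy registers, see their degrees, and see which ones are equal. A step loads the $i$-th neighbor of one register into a register, or emits a register with a number. This model includes GFPush, random walk sampling, and any use of dictionaries keyed by stored nodes.

### 2.2 Related Work

**Local propagation.** Forward push was introduced by Andersen, Chung and Lang [2]. General weights are treated in [11, 14, 16]. Recent work accelerates push for personalized PageRank [9, 18], reaching time $\varepsilon^{-1-o(1)}$ with idealized linear solves [12]. For PageRank, $\Theta(1/\varepsilon)$ queries are necessary and sufficient [9], and Bertram and Jensen [5] prove further query bounds on undirected graphs. These lower bounds do not restrict memory. To our knowledge, no time–space tradeoff was known for computing such rows on undirected graphs.

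**Time–space tradeoffs.** Our general lower bound uses the method of Borodin and Cook [6]. Its closest applications concern unique elements [3], matrix–vector products [1], and listing collisions [7, 10], where the tradeoff also has the form $T^2S\approx n^3$. Yu and Zhan [17] note that form for two-step pointer chasing with oblivious queries. The list problems rely on a map that can only be evaluated forward. Encoding the map as an undirected graph also supplies its inverse, so we need a different construction.

**Other ingredients.** Pointer algorithms are a variant of the jumping automata of Cook and Rackoff [8]. Hiding a local rewiring is a standard lower-bound device, used for example in [5]. Our algorithm borrows the combination of push and sampling from FORA [15], and the use of reversibility from bidirectional estimation [13].

## 3 The Time–Space Tradeoffs

### 3.1 Generalized Forward Push

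Let $X_0=s,X_1,\dots$ be the random walk. At level $t$, GFPush holds a vector $q_t$ and pushes the set $U_t=\{x:q_t(x)>r_{max}d_x\}$. Thus

$$q_t(x)=\Pr[X_t=x,\ X_i\in U_i\text{ for all }i<t].$$

It returns $\tilde\pi=\sum_nw_nq_n$.

Say that the walk has *escaped by time $t$* if $X_i\notin U_i$ for some $i\le t$. Put $u_t(x)=\Pr[X_t=x,\text{ escaped by time }t]/d_x$, and let $\rho_t$ be the restriction of $q_t$ to the complement of $U_t$. With $u_{-1}=0$, conditioning on the last move gives

$$u_t(x)=\frac{\rho_t(x)}{d_x}+\frac1{d_x}\sum_{y\in\mathcal N_x}u_{t-1}(y),\tag{1}$$

$$\pi(v)=\tilde\pi(v)+d_vf(v),\qquad f(v)=\sum_{n=1}^N\frac{w_n}{d_v}\sum_{x\in\mathcal N_v}u_{n-1}(x).\tag{2}$$

Induction in (1) gives $u_t\le(t+1)r_{max}$, so $0\le f\le Nr_{max}$. Hence GFPush with $r_{max}=\varepsilon/N$ satisfies (D) as well as (L).

### 3.2 Overview

An algorithm that cannot store the row must rediscover which nodes have received mass. It can test a node by searching backward from it, which is slow at high degree. It can also repeat the forward exploration, which only tests as many nodes as fit in memory. Our algorithm balances these two costs, and our hard instances make both large.

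The general lower bound must also prevent one backward search from paying for many outputs. We therefore make each output depend on logarithmically many hidden bits, through an expander.

### 3.3 A Lower Bound for General Algorithms

**Hard instances.** There are $h$ *variables* and $m$ *targets*. Each target $v$ has a set $\Gamma(v)$ of $c$ variables, and each variable belongs to $D$ targets. Represent each variable by a *hub* adjacent to its $D$ targets and to $L$ private leaves. Take two copies of this graph, numbered 0 and 1, and add nodes $s$ and $s'$.

The hidden input consists of a permutation $\sigma$ of $[h]$ and, for each variable $x$, a bit $b_x$ and a position $j_x\in[L]$. All are independent and uniform. For $x=\sigma(i)$, slot $i$ of $s$ is linked to the hub of $x$ in copy $b_x$. Slot $i$ of $s'$ is linked to the other hub of $x$. We use one of two kinds of link.

- *Short links.* The hub's edge to leaf $j_x$ is replaced, in the same list position, by an edge to $s$ or $s'$. There it occupies position $i$.
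- *Long links.* Each of $s,s'$ has $h$ fixed private neighbors. The $i$-th is joined to leaf $j_x$ of the hub. All lists are sorted by fixed node names.

At a target $v$ of copy 1, the value $\pi(v)$ will determine $z_v=\sum_{x\in\Gamma(v)}b_x$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\omega=\sum_{n\ge2}w_n>0$, $S\ge\log_2(1/\varepsilon)$, and $\lambda=1/(\varepsilon S)\ge C(N/\omega)^7$. Every algorithm with $S$ bits of memory that achieves (L) or (D) has*

$$T\ \ge\ \frac{\omega^4}{CN^5}\cdot\frac{\sqrt\lambda}{\varepsilon\log^9\lambda},$$

*even on graphs with $\mathrm{vol}\le1/\varepsilon$. With $\omega=\sum_{n\ge4}w_n>0$ instead, the same holds when lists are sorted and adjacency tests are allowed as probes.*

The proof is in Appendix A.1.

### 3.4 Buffered Push

We run GFPush with the coarse threshold $1/R$ and estimate the remainder $f$. A *job* estimates $f(v)$ at one node. Put $\Delta=(\varepsilon R)^{-1/N}$ and $\Lambda=C_N\ln(2/\varepsilon)$, where $C_N$ is a sufficiently large constant.

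**Backward expansion.** A job starts from the terms $a\,u_t(x)$ in (2) and processes them depth first. If $t=0$, the term is known exactly. If $t\ge1$ and $d_x\le\Delta$, the job expands it by (1). Otherwise it issues a *request* $(a,t,x)$. The job generates $O(d_v\Delta^{N-1})$ terms, and its request coefficients sum to at most one.

**Shared forward walks.** Given a parameter $\eta$, let $W(a)$ be the least power of two that is at least $\max\{1,a/(\Delta\eta)\}$. We keep one buffer for each value of $W$. A new request first absorbs any pending request of the same job with the same $(t,x)$, by adding the coefficients. It then enters buffer $W(a)$.

To *flush* buffer $W$, run $W$ fresh walks from $s$. Answer each request by $aZ/(d_xW)$, where $Z$ counts the walks that are at $x$ at time $t$ and have escaped by then. Then empty the buffer.

> **Algorithm 1: Buffered Push**
>
> Run GFPush with $r_{max}=1/R$. For $\theta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, ending with the first value at least $N/R$, set $\eta=\varepsilon^2/(\theta\Lambda)$ and perform this round.
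>
> 1. Repeat $\lceil\Lambda/\theta\rceil$ times: draw $n\sim w$ and run an $n$-step walk. If it has escaped by time $n-1$, open a job for its endpoint $v$ with probability $1/d_v$. In the first round, also open a job for every $v$ with $\tilde\pi(v)>\varepsilon d_v/2$.
> 2. Expand each job as soon as it is opened. Flush a buffer whenever it holds $R$ requests, and flush all buffers at the end of the round.
> 3. When a job is fully expanded and answered, let $\hat f(v)$ be the sum of its exact terms and answers. If $\hat f(v)\le2\theta$, emit $(v,\tilde\pi(v)+d_v\hat f(v))$. Discard the job.

**Theorem 2.** *Fix $N\ge2$. Let $1\le R\le1/\varepsilon$ and $\lambda=1/(\varepsilon R)$. For any weights, Algorithm 1 is a pointer algorithm that achieves (D) with $O(R\log(2/\varepsilon))$ words and*

$$T=O\big(\varepsilon^{-1}\lambda^{1-1/N}\log^3(2/\varepsilon)\big).$$

The proof is in Appendix A.2. A word holds a node or a number, for which $O(\log(|V|/\varepsilon))$ bits of precision suffice.

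### 3.5 A Matching Bound for Pointer Algorithms

Call a set $A$ of at most $k$ nodes an *$\varepsilon$-top-$k$ set* if every $v\notin A$ satisfies

$$\pi(v)-\varepsilon d_v\le\min_{x\in A}\pi(x),$$

where the minimum is read as zero if $|A|<k$. By (2), GFPush followed by top-$k$ sparsification returns such a set.

Algorithm 1 also yields one with $O(k)$ extra words. Run it at accuracy $\varepsilon/2$, subtract $\varepsilon d_v/2$ from each emitted value, and keep the $k$ distinct nodes with the largest positive values.

**Theorem 3.** *Fix $N\ge2$ and weights with $w_N>0$. If $\lambda=1/(\varepsilon R)$ exceeds a constant depending on the weights, every pointer algorithm with $R$ registers that achieves (D) on graphs of all sizes has*

$$T=\Omega\big(\varepsilon^{-1}\lambda^{1-1/N}\big).$$

*For $\Pi=P^2$ and $2\le k\le R$, the same bound holds for returning an $\varepsilon$-top-$k$ set.*

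The proof is in Appendix A.3.

### 3.6 Tradeoff Analysis

**Complexity.** For fixed weights with $w_N>0$, guarantee (D) and unsorted lists, the slowdown $\varepsilon T$ is as follows. Factors polylogarithmic in $|V|/\varepsilon$ are omitted.

| Algorithms | Order | Lower bound | Upper bound |
|---|---|---|---|
| General | $N=2$ | $\lambda^{1/2}$ | $\lambda^{1/2}$ |
| General | $N\ge3$ | $\lambda^{1/2}$ | $\lambda^{1-1/N}$ |
| Pointer | $N\ge2$ | $\lambda^{1-1/N}$ | $\lambda^{1-1/N}$ |

**Comparison with GFPush.** The logarithm in Theorem 1 involves only $\lambda$. For fixed weights with $\omega>0$, time $O(1/\varepsilon)$ therefore forces $\lambda=O(1)$, that is, $S=\Omega(1/\varepsilon)$. At its running time, the memory bound in Theorem 1 of [11] is optimal up to the word length.

**Personalized PageRank.** For a constant teleport probability, truncating at $N=O(\log(1/\varepsilon))$ and renormalizing changes the row by at most $\varepsilon$ in $L_1$. Apply Theorem 1 at accuracy $2\varepsilon$. Achieving (D) in time $\varepsilon^{-1-o(1)}$ then requires $\varepsilon^{-1+o(1)}$ bits, even with sorted lists.

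## 4 Conclusion

In the worst case, no algorithm can produce the rows that GFPush produces, at the same speed, with substantially less memory. For degree-normalized error and unsorted lists, we determined the tradeoff for two-step propagation, and for every fixed order among pointer algorithms. The bounds are asymptotic and do not predict performance on particular datasets.

Two questions remain for general algorithms: the exponent for $N\ge3$, and the cost of returning only a few top entries. Theorem 3 need not extend to them, since hashing is known to beat comparison-based tradeoffs for element distinctness [4].

## A Appendix: Theorem Proofs

### A.1 Proof of Theorem 1

Use short links for the first statement and long links for the second. Let $\ell\in\{1,3\}$ be the link length, so that $\omega=\sum_{n>\ell}w_n$. For a small absolute constant $\gamma>0$, set

$$K=64S,\quad c=32\lceil\log_2\lambda\rceil,\quad L=\Big\lfloor\frac{\gamma\omega\sqrt\lambda}{Nc^{5/2}}\Big\rfloor,\quad D=\Big\lfloor\frac{\omega L}{288N^2(c+1)^2}\Big\rfloor,$$

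$$h=cKL,\qquad m=KLD.$$

Take $C$ large in terms of $\gamma$. Then $\sqrt\lambda/c^{9/2}\ge\lambda^{3/7}\ge C^{3/7}N^3/\omega^2$. Hence $D\ge1$ and $L\ge2^9$, and each floor loses at most a factor of two.

Every hub has degree $d=L+D+1\le2L$. Summing degrees gives $\mathrm{vol}\le10hd$, which is at most $1/\varepsilon$ for small $\gamma$. Since $LD\le\lambda$,

$$\binom mK\le(eLD)^K\le\lambda^{2K}\le2^{cK/16}.\tag{3}$$

We need three lemmas. Write $\Gamma(Q)=\bigcup_{v\in Q}\Gamma(v)$.

**Lemma 1.** *The sets $\Gamma(v)$ can be chosen so that $|\Gamma(Q)|\ge\frac78cK$ for every set $Q$ of $K$ targets.*

*Proof.* Take $c$ independent uniform partitions of the targets into $KL$ cells of size $D$. The variables are the cells, and $\Gamma(v)$ consists of the cells containing $v$.

Fix $Q$ and reveal its $cK$ memberships one at a time. After $i<K$ targets have been placed in a partition, the next lands in an occupied cell with probability at most $i(D-1)/(m-i)\le iD/m\le1/L$. So at least $cK/8$ repetitions occur with probability at most $2^{cK}L^{-cK/8}\le2^{-cK/8}$. By (3), the sum of these probabilities over all $Q$ is less than one. ∎

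Fix such a system of sets.

**Lemma 2.** *There is a number $\beta\ge\omega/(144(c+1)hd)$, independent of the hidden input, such that every target $v$ of copy 1 satisfies*

$$\beta z_v\le\pi(v)\le\beta(z_v+1/4).$$

*Proof.* Let $p_t$ be the probability that the walk is at a hub at time $t$ and has not yet visited a target. Before visiting a target, the walk stays among $s$ and its $h$ identical links, hubs and sets of leaves. Thus $p_t$ does not depend on the hidden input, and it is split equally among the hubs linked to $s$.

Call a walk ending at a target *direct* if it never moves from a target to a hub. Exactly $z_v$ neighbors of $v$ are hubs linked to $s$. So direct walks contribute $\beta z_v$ to $\pi(v)$, where

$$\beta=\frac1{hd}\sum_nw_n\sum_{t<n}p_t\,(c+1)^{-(n-1-t)}.$$

Following a link gives $p_\ell\ge\frac12\cdot\frac19$. From a hub, the walk enters one of its $L-1$ ordinary leaves with probability $1-(D+2)/d\ge1-1/(2N)$. From such a leaf it returns or stays with equal probability.

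If the first probability were one, the walk would be back at the hub after $j$ moves with probability $\frac13+\frac23(-\frac12)^j$. This is at least $1/4$ for $j\ne1$. Using the true probability loses a factor of at most $(1-1/(2N))^{-N}\le2$. Hence $p_t\ge1/144$ for $\ell\le t\le N$ with $t\ne\ell+1$. For each $n>\ell$, keep the term $t=n-1$, or the term $t=n-2$ if $n=\ell+2$. This gives the bound on $\beta$.

Now reverse an indirect walk from $s$ to $v$. The reversed walk moves from a hub to a target, and later moves from a hub along its link. At specified times, these moves have conditional probabilities at most $D/d$ and $1/d$. A path's probability is $d_v/d_s\le(c+1)/h$ times that of its reversal. Summing over pairs of times, indirect walks contribute at most

$$\frac{c+1}h\cdot\frac{N^2}2\cdot\frac D{d^2}\le\frac{\omega}{576(c+1)hd}\le\frac\beta4.\qquad∎$$

To *expose* a variable $x$ is to reveal $x$, $\sigma^{-1}(x)$, $j_x$ and $b_x$. Every permitted probe can be answered using at most one question of the following kinds.

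- A *slot question* $i$ exposes $\sigma(i)$.
- A *position question* $(x,j)$ exposes $x$ if $j=j_x$, and otherwise answers "no".

Given any sequence of answers, the unexposed bits are independent and uniform. Each unexposed $j_x$ is uniform on the positions not yet excluded. The remaining part of $\sigma$ is a uniform bijection.

**Lemma 3.** *Suppose a decision tree asks at most $\tau=h/256$ questions. The probability that it names $K$ distinct targets and guesses their values $z_v$ with at most $K/8$ errors is at most $2^{1-K/16}$.*

*Proof.* Suppose each of $\tau$ adaptive trials succeeds with conditional probability at most $2/L$. Since $2\tau/L=cK/128$, the probability of at least $cK/8$ successes is at most

$$\binom{\tau}{cK/8}(2/L)^{cK/8}\le(e/16)^{cK/8}\le2^{-cK/4}.\tag{4}$$

At most $cK/128$ variables receive more than $L/2$ position questions. A position question with at most $L/2$ predecessors on the same variable makes a new exposure with probability at most $2/L$. So (4) applies to these exposures.

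For a fixed set $Q$ of $K$ targets, a slot question newly exposes a member of $\Gamma(Q)$ with probability at most $cK/(h-\tau)\le2/L$. So (4) applies again, and we take a union bound over $Q$ using (3).

Thus, except with probability $(1+2^{cK/16})2^{-cK/4}\le2^{-K}$, every $\Gamma(Q)$ retains at least

$$\Big(\frac78-\frac18-\frac18-\frac1{128}\Big)cK\ge\frac{cK}2$$

unexposed variables.

Condition on such a sequence of answers. This fixes the named set $Q$ and the guesses. Order $Q$. Each target has $c$ variables, so at least $K/2$ targets have an unexposed variable that belongs to no earlier target. The parities of their values $z_v$ are independent and uniform. By Hoeffding's inequality, at most $K/8$ of the first $K/2$ such parities are guessed wrongly with probability at most $e^{-K/16}$. Finally, $2^{-K}+e^{-K/16}\le2^{1-K/16}$. ∎

*Proof of Theorem 1.* We may assume $T\le\varepsilon^{-2}\le2^{2S}$. Fix the algorithm's random choices so that it succeeds with probability at least $2/3$ over the hidden input. Consider only emissions about targets of copy 1. Decode $(v,y)$ by rounding $y/\beta$ to the nearest integer, and call the emission *wrong* if the result is not $z_v$.

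**Successful runs decode most targets.** Our parameters give

$$\frac{\beta m}{256\,\mathrm{vol}}=\Omega\Big(\frac{\omega^2}{N^2c^5KL^2}\Big)=\Omega(\varepsilon/\gamma^2),$$

with absolute constants. Choose $\gamma$ so that the left side is at least $\varepsilon$.

By Lemma 2, a wrong emission has error at least $\beta/4$. So does omitting a target with $z_v\ge1$. Under (L), there are at most $4\varepsilon\,\mathrm{vol}/\beta\le m/64$ such events. Under (D) there are none, because $\mathrm{vol}\ge m(c+1)$ gives $\varepsilon d_v\le\beta/256$.

By Markov's inequality, at least $3m/4$ targets have $z_v\ge1$, except with probability $2^{2-c}\le1/6$. In that case a successful run emits at least $m/2$ distinct targets, with at most $m/64$ wrong emissions.

**Short intervals cannot do so.** For each step number and state, run the algorithm from there for $\tau$ steps. Record the first $K$ distinct targets emitted, with their first decoded values. This defines a decision tree to which Lemma 3 applies. There are at most $T2^S\le2^{3S}$ such trees. The probability that any of them records $K$ targets with at most $K/8$ errors is at most $2^{3S+1-4S}\le1/6$.

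**Counting intervals.** Some input therefore has a successful run and avoids both exceptional events. Cut its emissions into consecutive segments, ending each as soon as it contains $K$ distinct targets. There are at least $m/(2K)-1\ge m/(4K)$ complete segments. At most $m/(8K)$ of them contain more than $K/8$ wrong emissions. Each of the others lasts more than $\tau$ steps. Therefore

$$T\ge\frac{\tau m}{8K}=\frac{cKL^2D}{2048}=\Omega\Big(\frac{\omega^4S\lambda^{3/2}}{N^5c^{17/2}}\Big).$$

Since $S\lambda=1/\varepsilon$ and $c=O(\log\lambda)$, the theorem follows. ∎

### A.2 Proof of Theorem 2

Constants here may depend on $N$. By Section 3.1, $f\le N/R$ and $\sum_vd_vf(v)\le1$.

**Accuracy.** Condition on the list of jobs. This fixes all requests and flushes, and leaves the walks used in flushes independent. Each $\hat f(v)$ has mean $f(v)$.

A walk contributes at most $a/(\Delta W)\le\eta$ to one request. Because of merging, it contributes to at most one request of a given job for each $t$. Hence $\hat f(v)$ is a nonnegative constant plus a sum of independent variables in $[0,N\eta]$.

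If $f(v)\le4\theta$, Bernstein's inequality and $\varepsilon\le\theta$ give

$$\Pr[|\hat f(v)-f(v)|>\varepsilon]\le2\exp\Big(-\frac{\varepsilon^2}{2N\eta(4\theta+\varepsilon/3)}\Big)\le2e^{-\Lambda/(9N)}.$$

If $f(v)>4\theta$, the Chernoff lower-tail bound gives

$$\Pr[\hat f(v)\le2\theta]\le e^{-f(v)/(8N\eta)}\le e^{-\Lambda/(2N)}.$$

There are $O(\Lambda/\varepsilon)$ jobs. For large $C_N$, none of these bad events occurs, except with probability $1/12$. Then every emitted pair is accurate, and every job with $f(v)\le\theta$ emits.

**Coverage.** Each trial in line 1 opens a job for $v$ with probability exactly $f(v)$. At most $2/\varepsilon$ nodes have $f(v)>\varepsilon/2$. Each has a round with $\theta/2<f(v)\le\theta$, in which it is missed with probability at most $e^{-\Lambda/2}$. So all of them receive a job in that round, except with probability $1/12$.

Any other node with $\pi(v)>\varepsilon d_v$ has $\tilde\pi(v)>\varepsilon d_v/2$ and is handled in the first round. Thus (D) holds with probability at least $5/6$.

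**Time complexity.** Let $J$ be the sum of $d_v$ over the jobs of round $\theta$. The extra jobs in the first round contribute at most $2/\varepsilon$, so $\mathbb EJ=O(\Lambda/\theta)$ in every round. Expansion takes $O(J\Delta^{N-1})$ steps.

Charge each request in a full buffer $W(a)/R\le(2+2a/(\Delta\eta))/R$ walks. The final flushes cost a geometric sum. The number of walks in all flushes of the round is therefore

$$O\Big(\frac{J\Delta^{N-1}}R+\frac J{R\Delta\eta}+1+\frac1{\Delta\eta}\Big).$$

Now use $\eta=\varepsilon^2/(\theta\Lambda)$, $\varepsilon\le\theta\le2N/R$ and $\lambda/\Delta=\Delta^{N-1}$. Including line 1, a round takes $O(\Lambda^2\Delta^{N-1}/\varepsilon)$ expected steps. There are $O(\Lambda)$ rounds, and the initial push takes $O(R)$ steps. Stopping at six times the resulting bound adds failure probability at most $1/6$.

**Memory complexity.** The initial push stores $O(R)$ words. There are $O(\Lambda)$ buffers of size $R$, and the expansion stack has depth at most $N$. Every open job, other than the one being expanded, has a pending request. The total is $O(R\Lambda)$ words. Nodes are only reached along edges and compared for equality. ∎

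### A.3 Proof of Theorem 3

Put $B=16R$. Let $\Delta$ be the largest integer such that

$$\mu:=\frac{w_N}{(B\Delta+1)(3\Delta+1)^{N-1}}>6\varepsilon.$$

For large $\lambda$, we have $\Delta\ge2$ and $\Delta=\Theta(\lambda^{1/N})$.

**The tree.** Use *plain* colors $i$ and *paired* colors $i^+,i^-$, for $i\in[\Delta]$. Build an edge-colored tree $G_0$ rooted at $s$, whose other nodes are hubs and midpoints, by these rules.

- The root has $B$ edges of each plain color, all leading to hubs.
- Every hub has exactly one edge of each of the $3\Delta$ colors. Plain edges not incident to $s$ join two hubs.
- An edge with a paired color joins a hub to a midpoint. Each midpoint has two edges, colored $i^+$ and $i^-$ for the same $i$.

Order all lists by color. Cut the tree at depth $T+N+1$, which the algorithm cannot reach. A *branch* is a component of $G_0-s$.

Exactly $H=B\Delta(\Delta-1)^{N-2}$ hubs at depth $N-1$ are reached by plain edges alone. Call their midpoint children *candidates*. Each candidate $v$ has $d_v=3$ and $\pi(v)=\mu$.

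**The modified graphs.** A pair of candidates $\{v,v'\}$ is *admissible* if they lie in different branches and their parent edges have colors $i^+$ and $i^-$ for some $i$. There are at least $\Delta H^2/2$ admissible pairs, and each candidate belongs to at most $H$.

Obtain $G_{v,v'}$ by deleting all proper descendants of $v$ and $v'$, and merging $v,v'$ into one midpoint $v^*$. In this graph, $d_{v^*}=3$ and $\pi(v^*)=2\mu$.

**Coupling the runs.** Define a map $\psi$ from $G_0$ to $G_{v,v'}$. It sends $v$ and $v'$ to $v^*$ and fixes the other surviving nodes. For a proper descendant $y$ of $v$ or $v'$, read the colors from that ancestor down to $y$, and follow the same colors from $v^*$. This defines $\psi(y)$ up to and including the first time that the latter path reaches $s$.

That path never backtracks. So, before reaching $s$, the map sends the proper descendants of $v$ injectively into the surviving part of the branch of $v'$, avoiding $v^*$. The same holds with $v$ and $v'$ exchanged. Except at nodes $y\ne s$ with $\psi(y)=s$, the map preserves degrees and commutes with taking the $i$-th neighbor.

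Fix the random choices and run the algorithm on $G_0$. Say that the pair is *detected* at the first step that loads a node $y$ such that either

1. $y\ne s$ and $\psi(y)=s$, or
2. another register holds $y'\ne y$ with $\psi(y')=\psi(y)$.

By induction, until detection the run on $G_{v,v'}$ makes the same observations and holds the $\psi$-images of the same registers.

**Each step detects few pairs.** In case 1, one member of the pair is the ancestor of $y$ at depth $N$. The colors below that ancestor spell the path from the other member to $s$. Only the root has repeated colors, so there are at most $B$ choices for the other member.

Otherwise case 2 holds; fix $y'$. One possibility is that the pair is $\{y,y'\}$. If it is not, one of these nodes is a proper descendant of a member of the pair, and the other is its surviving image. The descendant determines that member, as its ancestor at depth $N$, and a color sequence below it. Following this sequence backward from the image determines the other member. So each register accounts for at most three pairs.

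The run on $G_0$ does not depend on the pair. It therefore detects at most $(B+3R)T=19RT$ pairs.

**Guarantee (D).** A successful run on $G_0$ emits $v$ with a value at most $\mu+3\varepsilon<2\mu-3\varepsilon$. If the pair is undetected, the run on $G_{v,v'}$ emits the same value for $v^*$ and fails. Both runs succeed with probability at least $1/3$, so every pair is detected with probability at least $1/3$. Taking expectations gives $19RT\ge\Delta H^2/6$. Hence

$$T=\Omega(R\Delta^{2N-1})=\Omega(\varepsilon^{-1}\lambda^{1-1/N}).$$

**Top-$k$ sparsification.** Let $\Pi=P^2$. In $G_{v,v'}$, each hub at depth one has mass

$$\mu\Big(1+\frac{3\Delta+1}{B\Delta+1}\Big)\le\frac54\mu.$$

Every other node, apart from $s$ and $v^*$, has mass at most $\mu$. Since $\pi(v^*)-3\varepsilon>\frac32\mu$ and $k\ge2$, every $\varepsilon$-top-$k$ set contains $v^*$.

We may assume that the algorithm never returns more than $k$ nodes. To succeed on an undetected pair, it must return $v$ or $v'$ on $G_0$, and this covers at most $kH$ pairs. Taking expectations gives

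$$19RT+kH\ge\frac23\cdot\frac{\Delta H^2}2.$$

As $k\le R\le H/16$, the same lower bound follows. ∎
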